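# How Long Must the Prediction Window Be? The Sharp Exponent for MPC in Uniformly Controllable LTV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Hu, Sun, Shi, Qu and Wierman showed that model predictive control (MPC) with $k$ exact predictions has competitive ratio $1+O(\lambda^k)$ on uniformly controllable linear time-varying (LTV) systems with well-conditioned costs. Suppose $\|A_t\|\le a$ with $a>1$, and let $d$ be the controllability index. Their estimates then give $1/(1-\lambda)=O(d\,a^{12d})$. We show that in state dimension $n$ the true worst-case scale is

$$\Lambda=a^{(1-1/n)d},$$

up to a factor polynomial in $d$, with the other constants of the model held fixed. Standard MPC is $(1+\varepsilon)$-competitive with a window of $O(d^8\Lambda\log(1/\varepsilon))$. For $n,d\ge2$, every online controller needs a window of $\Omega(\Lambda\log(1/\varepsilon))$. The lower bound uses known dynamics, unit quadratic costs, and a controllability constant that depends only on $a$. We also find the sharp exponent, for fixed $\varepsilon$, when the inverses $A_t^{-1}$ are bounded.

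## 1. Online Control with Predictions

### 1.1 Formulation

A controller acts on the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,$$

and pays $\sum_{t=1}^T\big(f_t(x_t)+c_t(u_{t-1})\big)$. With *prediction window* $k\ge1$, it chooses $u_t$ knowing $(A_s,B_s,w_s,f_{s+1},c_{s+1})$ for all $s\le t+k-1$.

### 1.2 What Is Known?

- **Upper bounds.** Regret decays exponentially in $k$ for time-invariant dynamics [2, 3, 4]. The closest work, [1], proves this for standard MPC in LTV systems. It groups $d$ steps into one and inverts a banded Hessian. See [5] for extensions and [6] for general sensitivity bounds.
- **Lower bounds.** Faster than exponential decay is impossible [2, 7]. The rates there are expressed through the condition number of an associated optimization problem. They do not determine how slow the decay can be under the assumptions of [1].
- **Related worst cases.** Learning an *unknown* system can be exponentially hard in the controllability index [8]. Worst-case sensitivity of LQR to its horizon is studied by semidefinite programming in [9].

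These results leave open whether the exponential dependence on $d$ in [1] comes from the proof, from MPC, or from the problem. We show that it comes from the problem. We also show that the best exponent depends on the dimension, and that MPC attains it.

## 2. Preliminaries

### 2.1 Performance Metrics

Let $\mathrm{OPT}$ be the offline optimal cost and $\mathrm{ALG}$ the cost of a controller. The *dynamic regret* is the worst case of $\mathrm{ALG}-\mathrm{OPT}$, and the *competitive ratio* is the worst case of $\mathrm{ALG}/\mathrm{OPT}$. For a randomized controller, $\mathrm{ALG}$ is its expected cost on an instance fixed in advance.

### 2.2 Assumptions

The first three assumptions are those of [1].

**Assumption 1.** The costs are twice continuously differentiable, nonnegative and zero at the origin. Their Hessians lie between $\mu I$ and $\ell I$, with $\mu>0$.

**Assumption 2.** $\|A_t\|\le a$, $\|B_t\|\le b$ and $\|B_t^\dagger\|\le b'$. We take $a>1$.

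**Assumption 3.** Let $M(t,p)$ map $(u_t,\dots,u_{t+p-1})$ to $x_{t+p}$ when $x_t=0$ and $w=0$. The *controllability index* $d$ is the least $p$ for which every $M(t,p)$ has full row rank. We require $\sigma_{\min}(M(t,d))\ge\sigma>0$ for all $t\le T-d$.

The last assumption is optional. Taking $\bar a=\infty$ makes it vacuous and recovers the model of [1].

**Assumption 4.** $\sigma_{\min}(A_t)\ge1/\bar a$, where $\bar a\in(1,\infty]$.

Throughout, $C$ and $c$ denote positive constants depending only on $a,\bar a,b,\sigma,\mu,\ell$. They may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Define

$$\theta=\frac{\ln a}{\ln a+\ln\bar a},\qquad \gamma=a^{1-\theta},\qquad m=\frac dn,\qquad g=d-m,\qquad \Lambda=\gamma^{g}.$$

If $\bar a=\infty$, then $\theta=0$ and $\Lambda=a^{(1-1/n)d}$. Otherwise we also have $\gamma=\bar a^{\theta}$. For example, $\bar a=a$ gives $\Lambda=a^{(1-1/n)d/2}$.

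### 2.3 Model Predictive Control

A *terminal cost* is a lower semicontinuous $F:\mathbb R^n\to[0,\infty]$ with $F(0)=0$. This includes $F=0$ and the terminal constraint $x=0$.

At time $s<T-k$, the controller $\mathrm{MPC}_k$ minimizes the cost of the next $k$ steps plus $F(x_{s+k})$, and applies the first input of this plan. It solves the last $k$ steps optimally, without $F$.

We identify a trajectory on $[s,s']$ with the vector $\xi=(u_s,x_{s+1},\dots,u_{s'-1},x_{s'})$. Its cost lies between $\frac\mu2\|\xi\|^2$ and $\frac\ell2\|\xi\|^2$.

## 3. Main Theorem and Structure of the Proof

For the lower bounds, the constants must leave room for our examples:

$$b,b'\ge1,\qquad \mu\le1\le\ell,\qquad \sigma\le\varphi/2,\quad\text{where }\ \varphi=\min\{a-\sqrt a,\ 1-1/\bar a\}.\tag{$\star$}$$

**Theorem 1 (Main Theorem).** Consider the instances that satisfy Assumptions 1–4.

1. Let $n,d\ge1$ and $\tau=Cd^8\Lambda$. For every terminal cost and every $k\ge\tau$, the controller $\mathrm{MPC}_k$ satisfies
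$$\mathrm{ALG}-\mathrm{OPT}\le e^{-k/\tau}\min\Big\{\mathrm{OPT},\ \|x_0\|^2+\sum_t\|w_t\|^2\Big\}.$$
2. Let $n,d\ge2$ and assume $(\star)$. For every $k$ and all large $T$, there is a system on which every controller has competitive ratio at least $c\Lambda/(k+d)$.
3. Let $n,d\ge2$ and $\bar a=\infty$, and assume $(\star)$. There is a periodic system, time-invariant if $n\ge d$, with the following property. For every $k$ and all large $T$, every controller has competitive ratio at least $1+ce^{-Ck/\Lambda}$. Its dynamic regret over $\|w_t\|\le D$ is at least $ce^{-Ck/\Lambda}D^2T$.

Parts 2 and 3 use $x_0=0$ and the costs $\frac12\|x\|^2$ and $\frac12\|u\|^2$. They hold for randomized controllers that know all the dynamics and costs in advance.

**Corollary 2.** Let $n,d\ge2$ and $0<\varepsilon\le\frac12$, and assume $(\star)$. Let $k^*(\varepsilon)$ be the shortest window with which some controller is $(1+\varepsilon)$-competitive on all instances. If $\bar a=\infty$, then

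$$c\Lambda\ln(1/\varepsilon)\le k^*(\varepsilon)\le Cd^8\Lambda\ln(1/\varepsilon).$$

If $\bar a<\infty$, the same upper bound holds, and $k^*(\varepsilon)\ge c\Lambda$.

*Proof.* Part 1 gives the upper bound. Part 2 gives $k^*+d\ge c\Lambda$. Since $\Lambda\ge\gamma^{d/2}$, this implies $k^*\ge c\Lambda$ once $d$ exceeds a constant. For smaller $d$, the quantity $\Lambda$ is bounded and $k^*\ge1$ suffices. Part 3 supplies the factor $\ln(1/\varepsilon)$ when $\varepsilon$ is below a constant, and for larger $\varepsilon$ that factor is bounded. ∎

The upper bound has three layers, which we present from the top down.

- **Section 4:** a bound on approximate costates implies the guarantee for MPC.
- **Section 5:** a large approximate costate occupies one dimension, which leaves a problem in dimension $n-1$.
- **Section 6:** a determinant estimate shows that $n-1$ dimensions cannot make every interval of length $d$ badly conditioned.

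Section 7 gives the matching example.

Several ingredients are borrowed. The comparison with a clairvoyant one-step action follows [1, 5]. Monotonicity of the state–costate pairing is classical [10]. Counting small eigenvalues through a determinant is the idea behind the Craig–Simon bound on the density of states [11]. Maximal-volume row selection is standard [12], and so is the use of independent unseen data in lower bounds [2, 7].

## 4. Assuming a Bound on Approximate Costates

Put $S=d^2$. The following statement replaces the reduction to smoothed online optimization in [1]. It is proved in Section 5.

**Lemma 3 (costate bound).** Let $[t_0,t_0+S]\subseteq[0,T]$. Suppose that $p_{t_0},\dots,p_{t_0+S}\in\mathbb R^n$ satisfy

$$\|p_t-A_t^\top p_{t+1}\|\le\eta,\qquad \|B_t^\top p_{t+1}\|\le\eta\qquad(t_0\le t<t_0+S).$$

Then $\min_t\|p_t\|\le Cd^5\Lambda\,\eta$.

The lemma controls the costate at only one time in the interval. Monotonicity will make that enough.

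### 4.1 What Does the Costate Bound Imply?

**Lemma 4 (perturbation bound).** Let $\xi,\xi'$ be trajectories on $[s,s+k]$ with the same initial state and disturbances. Suppose each has least cost among the trajectories with its own endpoints. Then

$$\|u_s-u_s'\|^2\le Ce^{-k/\tau_0}\|\xi-\xi'\|^2,\qquad \tau_0=Cd^7\Lambda .$$

*Proof.* The constraints are linear, so $\xi$ has Lagrange multipliers $p_{s+1},\dots,p_{s+k}$ with

$$B_t^\top p_{t+1}=-\nabla c_{t+1}(u_t)\quad(s\le t<s+k),\qquad p_t-A_t^\top p_{t+1}=\nabla f_t(x_t)\quad(s<t<s+k).$$

The same holds for $\xi'$. Write $\Delta$ for differences between the two, and set $E_t=-\langle\Delta p_t,\Delta x_t\rangle$. Since $\Delta x_s=0$, the dynamics give $E_{s+1}=\langle\Delta\nabla c_{s+1},\Delta u_s\rangle$ and

$$E_{t+1}-E_t=\langle\Delta\nabla f_t,\Delta x_t\rangle+\langle\Delta\nabla c_{t+1},\Delta u_t\rangle\ge\mu\big(\|\Delta x_t\|^2+\|\Delta u_t\|^2\big).$$

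Thus $E_t$ is nondecreasing, $E_{s+1}\ge\mu\|\Delta u_s\|^2$, and $E_{s+k}\le\ell\|\xi-\xi'\|^2$.

Take $t_0>s$ with $t_0+S+1\le s+k$, and let $G=E_{t_0+S+1}-E_{t_0}$. On $[t_0,t_0+S]$, both $\|\Delta x_t\|$ and $\|\Delta u_t\|$ are at most $\sqrt{G/\mu}$. Hence Lemma 3 applies to $\Delta p$ with $\eta=\ell\sqrt{G/\mu}$. At the time $t$ that it provides,

$$E_{t_0}\le E_t\le\|\Delta p_t\|\,\|\Delta x_t\|\le Cd^5\Lambda\,G .$$

So $E_t$ grows by a factor of at least $1+1/(Cd^5\Lambda)$ every $S+1$ steps. Applying this $\lfloor(k-1)/(S+1)\rfloor$ times proves the lemma. ∎

### 4.2 How Large Are the Trajectories?

Crude bounds suffice here, because a prefactor $e^{Cd}$ lengthens the window only by a factor of order $d$. We write $\Gamma$ for any quantity of the form $e^{Cd}$.

**Lemma 5 (steering).** Given $s<s'\le T$, a state $x_s$ and any disturbances, there is a trajectory $\xi$ on $[s,s']$ with

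$$\|\xi\|^2\le\Gamma\Big(\|x_s\|^2+\sum_{t=s}^{s'-1}\|w_t\|^2\Big).$$

If $s'-s\ge d$, it can be chosen to end at $0$.

*Proof.* If $s'-s<d$, use zero inputs. Otherwise, cut the interval into blocks of lengths between $d$ and $2d-1$. In each block, use zero inputs until the last $d$ steps. Then use the least-norm inputs that make the state zero at the end of the block. Assumptions 2 and 3 give the bound on each block, and we sum over the blocks. ∎

### 4.3 Putting the Pieces Together

*Proof of Theorem 1, part 1.* Replacing $(x_0,w_0)$ by $(0,A_0x_0+w_0)$ changes no action and no cost, so assume $x_0=0$. Let $\xi^*$ be the offline optimal trajectory. From $w_t=x^*_{t+1}-A_tx_t^*-B_tu_t^*$ we get $\sum_t\|w_t\|^2\le C\cdot\mathrm{OPT}$.

Fix $s<T-k$, and let $x_s,u_s$ be the state and input of MPC. Let $\hat\xi^s$ be its plan. Let $\xi^s$ be the optimal trajectory from $x_s$ on $[s,T]$, with first input $u_s'$.

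*One-step loss.* Let $r_s$ be the increase in the optimal remaining cost when the first input is forced to be $u_s$. Telescoping gives

$$\mathrm{ALG}-\mathrm{OPT}=\sum_{s<T-k}r_s .$$

By Lemma 5, there is an undisturbed trajectory $\zeta$ on $[s,T]$ that starts at $0$, has first input $u_s-u_s'$, and satisfies $\|\zeta\|^2\le\Gamma\|u_s-u_s'\|^2$. The derivative of the cost at $\xi^s$ in the direction $\zeta$ vanishes. Smoothness and Lemma 4 therefore give

$$r_s\le\tfrac\ell2\|\zeta\|^2\le\Gamma e^{-k/\tau_0}\Big(\|\hat\xi^s\|^2+\|\xi^s\|_{[s,s+k]}^2\Big).\tag{1}$$

*Size of the plan.* We may take $\tau\ge d$, so that $k\ge d$. Comparing the plan with the trajectory of Lemma 5 that ends at $0$ gives

$$\|\hat\xi^s\|^2\le\Gamma\Big(\|x_s\|^2+\sum_{t=s}^{s+k-1}\|w_t\|^2\Big).\tag{2}$$

*Size of the clairvoyant trajectory.* Restrict $\xi^*$ to $[s,T]$, and let $\mathcal J$ be the cost on that interval. Let $\zeta'$ be the undisturbed trajectory from $x_s-x_s^*$ given by Lemma 5. Then $\xi^s-\xi^*-\zeta'$ is a feasible variation at both $\xi^s$ and $\xi^*$, so

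$$\mu\|\xi^s-\xi^*\|^2\le\langle\nabla\mathcal J(\xi^s)-\nabla\mathcal J(\xi^*),\zeta'\rangle\le\ell\|\xi^s-\xi^*\|\,\|\zeta'\|.$$

It follows that

$$\|\xi^s\|^2_{[s,s+k]}\le2\|\xi^*\|^2_{[s,s+k]}+\Gamma\|x_s-x_s^*\|^2.\tag{3}$$

*Summation.* Insert (2) and (3) into (1) and sum over $s$. Each step lies in at most $k$ windows, and $\mathrm{OPT}\le\mathrm{ALG}$. Using $ke^{-k/(2\tau_0)}\le2\tau_0\le\Gamma$, we obtain

$$\mathrm{ALG}-\mathrm{OPT}\le\Gamma ke^{-k/\tau_0}\,\mathrm{ALG}\le\Gamma e^{-k/(2\tau_0)}\,\mathrm{ALG}.$$

Set $\tau=C'd\tau_0$. For $k\ge\tau$ and $C'\ge2$ we have $k/(2\tau_0)\ge k/\tau+C'd/2-1$. Given any constant $C''$, a large enough $C'$ therefore yields

$$\mathrm{ALG}-\mathrm{OPT}\le e^{-C''d}e^{-k/\tau}\,\mathrm{OPT}.$$

Finally, Lemma 5 gives $\mathrm{OPT}\le\Gamma(\|x_0\|^2+\sum_t\|w_t\|^2)$ for the original instance. Both bounds follow. ∎

## 5. Reducing the Costate Bound to Dimension $n-1$

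The next statement involves only a sequence of matrices. It is proved in Section 6.

**Lemma 6 (a well-conditioned interval).** Let $r=n-1$. Let $N_0,\dots,N_{S-1}$ be $r\times r$ matrices with singular values in $[e^{-1/d}/\bar a,\ a]$. There is an $s\in\{0,\dots,S-d\}$ such that every sequence $z_s,\dots,z_{s+d}$ with $z_s=z_{s+d}=0$ satisfies

$$\max_t\|z_t\|\le Cd^4\Lambda\max_{s\le t<s+d}\|z_{t+1}-N_tz_t\|.$$

*Proof of Lemma 3.* We may assume $\eta>0$. Shift time and rescale so that $t_0=0$ and $\eta=1$. Let $P=\min_t\|p_t\|$. We may assume $P>0$, and also $P\ge2d\bar a$ if $\bar a<\infty$, since otherwise the conclusion is immediate.

*Step 1: Remove the costate direction.* Let $\Pi_t$ be the orthogonal projection onto $p_t^\perp$. Define $N_t:p_t^\perp\to p_{t+1}^\perp$ by $N_tz=\Pi_{t+1}A_tz$, so that $\|N_t\|\le a$. For $z\perp p_t$,

$$|\langle p_{t+1},A_tz\rangle|=|\langle A_t^\top p_{t+1}-p_t,z\rangle|\le\|z\|.$$

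The projection thus removes a vector of norm at most $\|z\|/P$. If $\bar a<\infty$, this gives $\sigma_{\min}(N_t)\ge1/\bar a-1/P\ge e^{-1/d}/\bar a$. Choose orthonormal bases of the spaces $p_t^\perp$, and let $[s,s+d]$ be the interval given by Lemma 6.

*Step 2: Steer along the costate.* By Assumption 3, there is an undisturbed trajectory $y_{t+1}=A_ty_t+B_tv_t$ with

$$y_s=0,\qquad y_{s+d}=p_{s+d}/\|p_{s+d}\|^2,\qquad\|v_t\|\le1/(\sigma P).$$

Write $y_t=\beta_tp_t/\|p_t\|^2+z_t$, where $\beta_t=\langle p_t,y_t\rangle$ and $z_t=\Pi_ty_t$. Then $z_s=z_{s+d}=0$, $\beta_s=0$ and $\beta_{s+d}=1$. Put $\beta=\max_t|\beta_t|\ge1$. We have

$$\|z_{t+1}-N_tz_t\|=\Big\|\Pi_{t+1}\Big(\beta_t\frac{A_tp_t}{\|p_t\|^2}+B_tv_t\Big)\Big\|\le\Big(a+\frac b\sigma\Big)\frac\beta P .$$

Lemma 6 now gives $\|y_t\|\le Cd^4\Lambda\beta/P$ throughout the interval.

*Step 3: Bound the change in the pairing.* By the hypothesis on $p$,

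$$|\beta_{t+1}-\beta_t|=\big|\langle A_t^\top p_{t+1}-p_t,y_t\rangle+\langle B_t^\top p_{t+1},v_t\rangle\big|\le\|y_t\|+\|v_t\|.$$

Summing from $\beta_s=0$ gives $\beta\le Cd^5\Lambda\beta/P$. Hence $P\le Cd^5\Lambda$. ∎

## 6. A Determinant Bound Implies a Well-Conditioned Interval

Lemma 6 is trivial for $r=0$, so let $r\ge1$. Put $\delta=1/d$. On sequences $z=(z_1,\dots,z_{S-1})$, with $z_0=z_S=0$, define

$$\mathcal Dz=(z_{t+1}-N_tz_t)_{t=0}^{S-1},\qquad H=\mathcal D^\top\mathcal D .$$

**Lemma 7 (few small eigenvalues).** The matrix $H$ has at most $S/m$ eigenvalues below $(e^3d\Lambda)^{-2}$.

*Proof.* We compare $\det(H+\delta^2I)$ with $\det H$.

*Upper bound.* The matrix $H$ is block tridiagonal, with diagonal blocks $I+N_t^\top N_t$ and subdiagonal blocks $-N_t$. Block elimination gives $\det(H+\delta^2I)=\prod_{t=1}^{S-1}\det Y_t$, where

$$Y_t=X_t+N_t^\top N_t,\qquad X_1=(1+\delta^2)I,\qquad X_{t+1}=(1+\delta^2)I-N_tY_t^{-1}N_t^\top .$$

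By induction, $X_t\succeq\delta^2I$. Let $\kappa=1+\delta+\delta^2$. Let $U_t$ be $(N_t^\top N_t)^{1/2}$ with every eigenvalue below $1$ raised to $1$. Sylvester's determinant identity and $\kappa-1\le\kappa\delta$ give

$$\begin{aligned}\det Y_t\,\det(X_{t+1}+\delta I)&=\det\big(\kappa X_t+(\kappa-1)N_t^\top N_t\big)\\&\le\kappa^r\det(X_t+\delta U_t^2)\\&=\kappa^r(\det U_t)^2\det\big(X_t^{1/2}U_t^{-2}X_t^{1/2}+\delta I\big)\\&\le\kappa^r(\det U_t)^2\det(X_t+\delta I).\end{aligned}$$

Multiply these inequalities over $t$. Since $\det(X_1+\delta I)=\kappa^r$ and $\det(X_S+\delta I)\ge\delta^r$,

$$\det(H+\delta^2I)\le\kappa^{rS}d^{\,r}\prod_{t=1}^{S-1}(\det U_t)^2 .$$

*Lower bound.* Deleting the last block row of $\mathcal D$ leaves a block triangular matrix with identity blocks on the diagonal. Deleting the first block row instead leaves one with diagonal blocks $-N_t$. Thus, with the convention $0^0=1$,

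$$\det H\ge\max\Big\{1,\ \prod_{t=1}^{S-1}|\det N_t|^2\Big\}\ge\prod_{t=1}^{S-1}|\det N_t|^{2\theta}.$$

*Counting.* Every singular value $\varsigma$ of $N_t$ satisfies $\max\{1,\varsigma\}/\varsigma^{\theta}\le e^{\delta}\gamma$. Also, $\kappa\le e^{2\delta}$ and $d^{\,r}\le e^{rS\delta}$. Writing $\lambda_i$ for the eigenvalues of $H$, we obtain

$$\prod_i\Big(1+\frac{\delta^2}{\lambda_i}\Big)\le(e^{3\delta}\gamma)^{2rS}.$$

An eigenvalue below $(e^3d\Lambda)^{-2}$ contributes a factor of at least $(e^3\Lambda)^2\ge(e^{3\delta}\gamma)^{2g}$. Every other factor is at least $1$. So there are at most $rS/g=S/m$ such eigenvalues. ∎

*Proof of Lemma 6.* Normalize so that $\|z_{t+1}-N_tz_t\|\le1$.

*Times near the ends.* The following bounds hold for every $s$.

- If $j\le(1-\theta)g+3$, solving forward from $z_s=0$ gives $\|z_{s+j}\|\le da^3\Lambda$.
- If $j\ge d-\theta g$, solving backward from $z_{s+d}=0$ gives $\|z_{s+j}\|\le ed\Lambda$. When $\bar a=\infty$, this case contains only $j=d$, and no inverse is needed.

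The remaining offsets form the set

$$\mathcal M=\{j\in\mathbb Z:\ (1-\theta)g+3<j<d-\theta g\}.$$

If $m\le3$, then $\mathcal M$ is empty and we are done. Otherwise $|\mathcal M|\le m-2$ and $r<d$.

*Marking coordinates.* Let $V$ be the span of the eigenvectors counted in Lemma 7, and let $K=\dim V\le S/m$. Form a matrix whose columns are a basis of $V$. Mark $K$ of its rows whose determinant has the largest absolute value. By Cramer's rule, every row is a combination of the marked rows with coefficients in $[-1,1]$. Hence

$$\|v\|_\infty\le\sum_{i\text{ marked}}|v_i|\qquad\text{for all }v\in V.\tag{4}$$

*Choosing the interval.* Each marked coordinate belongs to one time step. That time lies in $s+\mathcal M$ for at most $m-2$ values of $s$. So at most $K(m-2)\le S-2d$ of the $S-d+1$ possible values of $s$ are affected. Choose an $s$ for which $s+\mathcal M$ contains no marked time.

*Conclusion.* Extend $z$ by zero outside $[s,s+d]$. Then $\|\mathcal Dz\|\le\sqrt d$, and every marked coordinate of $z$ has absolute value at most $Cd\Lambda$. Write $z=v+v'$ with $v\in V$ and $v'\perp V$. By the definition of $V$,

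$$\|v'\|\le e^3d\Lambda\|\mathcal Dz\|\le e^3d^{3/2}\Lambda .$$

So (4) gives $\|v\|_\infty\le CKd^{3/2}\Lambda$. Since $K\le d^2$ and $r<d$, we conclude that $\|z_t\|\le\sqrt r\,\|v\|_\infty+\|v'\|\le Cd^4\Lambda$. ∎

This completes the proof of the upper bound.

## 7. Why Can No Controller Do Better?

One coordinate of our example is an integrator. The other $n-1$ are *lanes* that carry inputs to it. On its way through a lane, an input is magnified by about $\Lambda$ and then reduced to its original size. Moving the integrator thus takes little input energy but incurs a large state cost.

A trip lasts about $g$ steps, so $n-1$ lanes allow one departure every $g/(n-1)$ steps. Reaching the integrator takes one wait and one trip, or $g+g/(n-1)=d$ steps. This explains the exponent $(1-1/n)d$.

### Step 1: Build the System

Assume first that $2\le n\le d$. The input is scalar, and the state is $(z,y^0,\dots,y^{n-2})$. For $j\in\mathbb Z$, define the *event times* $t_j=\lfloor jm\rfloor$. They satisfy $t_{j+n}=t_j+d$, and their gaps lie in $[m/2,2m]$.

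*Trip* $j$ uses lane $j\bmod(n-1)$. It departs at step $t_j$ and arrives at step $\hat t_j=t_{j+n-1}$. Its profile is

$$h_{j,t}=\min\big\{a^{\,t-t_j-1},\ \bar a^{\,\hat t_j-t}\big\}\qquad(t_j<t\le\hat t_j),$$

with $\infty^0=1$. The profile is at least $1$ and equals $1$ at both ends.

Fix a switching time $t^\circ\le\infty$. Put $\alpha_t=1$ for $t\le t^\circ$ and $\alpha_t=\sqrt a$ afterwards. Put $\chi=0$ if $\bar a=\infty$, and $\chi=1$ otherwise. The undisturbed dynamics are as follows.

- At a step $t_j<t<\hat t_j$, the lane of trip $j$ is multiplied by $h_{j,t+1}/h_{j,t}\in[1/\bar a,a]$.
- At an event $t=t_j$, with $i=j\bmod(n-1)$,
$$z_{t+1}=\alpha_tz_t+\varphi y_t^i,\qquad y^i_{t+1}=\chi y_t^i+u_t .$$
- At a step that is not an event, $z_{t+1}=\alpha_tz_t$ and $B_t=0$.

Let $v_j$ be the content of the lane just after trip $j$ departs. The lane holds $h_{j,t}v_j$ during the trip and adds $\varphi v_j$ to $z$ on arrival. Also, $u_{t_j}=v_j-\chi v_{j-n+1}$.

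**Lemma 8.** Under $(\star)$, this system satisfies Assumptions 2–4, and its controllability index is exactly $d$. Moreover, $W_j:=\sum_th_{j,t}^2\asymp\Lambda^2$.

*Proof.* Each $A_t$ is diagonal, apart from the block $\begin{pmatrix}\alpha_t&\varphi\\0&\chi\end{pmatrix}$ at events. This block has norm at most $\sqrt a+\varphi\le a$. When $\chi=1$, its least singular value is at least $1-\varphi\ge1/\bar a$. Each $B_t$ is zero or a unit vector.

Any $d$ consecutive steps contain exactly $n$ events, say $j,\dots,j+n-1$. Start from the zero state. The final value of $z$ is $\varphi v_j$ times a gain of at least $1$. The final lane contents are $v_{j+1},\dots,v_{j+n-1}$, each times a gain of at least $1$. Since $\|u\|\le2\|v\|$ for these $n$ inputs, every target $x$ is reached with $\|u\|\le2\|x\|/\varphi$. Hence $\sigma_{\min}(M(t,d))\ge\varphi/2$. Some intervals of $d-1$ steps contain only $n-1$ events, so the index is exactly $d$.

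The two exponents in $h_{j,t}$ sum to a number in $(g-2,g)$. So the first is at most $(1-\theta)g$ or the second is at most $\theta g$, and $h_{j,t}\le\Lambda$. Summing two geometric series gives $W_j\le C\Lambda^2$.

If $\Lambda>a^3$, choose $t$ so that the second exponent is $\lfloor\theta g\rfloor+1$. The first then exceeds $(1-\theta)g-3>0$, so $h_{j,t}\ge\Lambda/a^3$. If $\Lambda\le a^3$, the same bound follows from $h_{j,t}\ge1$. Hence $W_j\ge c\Lambda^2$. ∎

When $t^\circ=\infty$, the system is periodic. If also $n=d$, then ordering the lanes by the age of their trips makes it time-invariant and leaves the costs unchanged.

For $n>d$, take the $d$-dimensional system and append $n-d$ undisturbed coordinates with $A=B=I$ and their own inputs. This preserves the assumptions and $\mathrm{OPT}$, and it cannot help a controller. It changes $\Lambda$ by a factor of at most $\gamma$. It therefore suffices to treat $n\le d$.

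Set

$$L=\sqrt m\,\Lambda\ge\Lambda,\qquad\nu=\lceil\Lambda/\sqrt m\,\rceil .$$

Since $\Lambda\ge\gamma^{d/2}\ge c\sqrt m$, we have $\nu m\asymp\Lambda^2/\nu\asymp L$.

All disturbances will act on $z$ at arrival steps. Consider a single disturbance $\pm1$ at step $\hat t_i\le t^\circ$, where $i\ge\nu$. An offline controller can cancel it by taking $\varphi v_j=\mp1/\nu$ for $i-\nu<j\le i$, and $v_j=0$ otherwise. Therefore

$$\mathrm{OPT}\le C(\nu m+\Lambda^2/\nu)\le CL.\tag{5}$$

### Step 2: Short Windows Have Large Competitive Ratio

*Proof of Theorem 1, part 2.* Take $t^\circ=\hat t_\nu$, and apply a single disturbance $\pm1$ at that step. Fix the controller's random seed, and let $\xi^\pm$ be its two trajectories. By the parallelogram law, their average cost is at least the cost of $\xi=(\xi^+-\xi^-)/2$.

The trajectory $\xi$ has disturbance $+1$. Its inputs vanish at all times $t\le t^\circ-k$, since the sign is not yet visible then. Its final integrator state is

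$$z_T=a^{(T-t^\circ-1)/2}\Big(1+\varphi\sum_j\rho_jv_j\Big),\qquad\rho_j=a^{-\max\{\hat t_j-t^\circ,\,0\}/2}.$$

The sum runs over trips with $t_j>t^\circ-k$ and $\hat t_j<T$. For these trips, $\sum_j\rho_j^2\le C(k/m+1)$. There are two cases.

- If the bracket has absolute value at least $\frac12$, then $\xi$ costs at least $a^{T-t^\circ-1}/8$. This exceeds $\Lambda^2$ for large $T$.
- Otherwise, Cauchy–Schwarz gives $\sum_jv_j^2\ge c/(k/m+1)$. By Lemma 8, the lanes then cost at least $c\Lambda^2/(k/m+1)$.

In both cases $\xi$ costs at least $cL^2/(k+m)$. Average over the seed and use (5). For one of the two signs,

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac{cL}{k+m}\ge\frac{c\Lambda}{k+d}.\qquad∎$$

### Step 3: Long Windows Improve Slowly

*Proof of Theorem 1, part 3.* Now $\chi=0$, and we take $t^\circ=\infty$.

*A scalar problem.* Let $J$ be the last index with $\hat t_J<T$. Let $\omega_j$ be the disturbance at step $\hat t_j$, and put $s_j=\varphi v_j$. Apart from nonnegative terms that vanish at the optimum, the cost is

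$$\frac12\sum_{j=0}^J\big(q_jZ_j^2+R_js_j^2\big),\qquad Z_j=\sum_{l=0}^j(s_l+\omega_l).$$

Here $R_j=(W_j+1)/\varphi^2\asymp\Lambda^2$ and $q_j=\min\{\hat t_{j+1},T\}-\hat t_j$. In particular, $q_j\asymp m$ for $j<J$.

Put $k'=\lceil k/m\rceil$ and $I=\{i:\ k'+\nu\le i\le J-\nu\}$. For $i\in I$, consider the single disturbance $\omega_i=1$. Let $s^{(i)}$ be the optimal response to it and $\mathrm{OPT}_i$ the optimal cost.

*The response costs order $L$.* The upper bound is (5). For the lower bound, suppose first that $|Z_j|>\frac14$ on all of $[i-\nu,i-1]$ or on all of $[i,i+\nu-1]$. Then the cost is at least $c\nu m$. Otherwise, at most $2\nu$ consecutive values $s_j$ have a sum of absolute value at least $\frac12$, which costs at least $c\Lambda^2/\nu$. Thus $\mathrm{OPT}_i\asymp L$.

*The response begins early.* Put $\pi_j=-R_js_j^{(i)}$. Stationarity gives $\pi_j=\sum_{l\ge j}q_lZ_l$. Differentiating the optimal value in $\omega_i$ gives $\pi_i=2\,\mathrm{OPT}_i\asymp L$.

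Let $V_j=-Z_j$ and $V_{-1}=0$. For $0\le j<i$,

$$V_j=V_{j-1}+\pi_j/R_j,\qquad\pi_{j+1}=\pi_j+q_jV_j .$$

These $V_j$ and $\pi_{j+1}$ are positive multiples of $\pi_0$. Since $\pi_i>0$, they are all positive. Consequently,

$$V_j^2-V_{j-1}^2\le\frac{2V_j\pi_j}{R_j}\le\frac{\pi_{j+1}^2-\pi_j^2}{q_jR_j}\le\frac{C(\pi_{j+1}^2-\pi_j^2)}{L^2}.$$

Summing gives $V_{j-1}\le C\pi_j/L$, and hence

$$\pi_{j+1}=(1+q_j/R_j)\pi_j+q_jV_{j-1}\le e^{C/\nu}\pi_j .$$

Now $k'/\nu\le Ck/L+1$. So each of the $\nu$ indices $j$ with $i-k'-\nu<j\le i-k'$ has $\pi_j\ge cLe^{-Ck/L}$. Therefore

$$\sum_{j\le i-k'}R_j\big(s_j^{(i)}\big)^2=\sum_{j\le i-k'}\frac{\pi_j^2}{R_j}\ge\frac{c\nu L^2}{\Lambda^2}e^{-Ck/L}\ge cLe^{-Ck/L}.\tag{6}$$

*An online controller misses the early response.* Let $\omega_i=\pm D$ with independent fair signs for $i\in I$, and let $\omega_i=0$ otherwise. By linearity, the optimum is $s^*=\sum_i\omega_is^{(i)}$. The cost is quadratic, so

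$$\mathrm{ALG}-\mathrm{OPT}=\tfrac12\|\xi-\xi^*\|^2\ge\tfrac12\sum_{j=0}^JR_j(s_j-s_j^*)^2 .$$

If $j\le i-k'$, then $t_j+k\le t_i\le\hat t_i$. The controller thus chooses $s_j$ before it sees $\omega_i$. Conditioning on its seed and on the signs it has seen gives

$$\mathbb E(s_j-s_j^*)^2\ge D^2\sum_{i\in I,\ i\ge j+k'}\big(s_j^{(i)}\big)^2 .$$

Sum over $j$ and apply (6). Together with $\mathrm{OPT}_i\le CL$, this yields

$$\mathbb E[\mathrm{ALG}-\mathrm{OPT}]\ge c|I|D^2Le^{-Ck/L},\qquad\mathbb E[\mathrm{OPT}]=D^2\sum_{i\in I}\mathrm{OPT}_i\le C|I|D^2L .$$

Since $L\ge\Lambda$, some choice of signs has $\mathrm{ALG}/\mathrm{OPT}\ge1+ce^{-Ck/\Lambda}$. For large $T$ we have $|I|\ge T/(2m)$, and $L/m\ge c$. So some choice of signs has regret at least $ce^{-Ck/\Lambda}D^2T$. ∎

## 8. What Remains Open?

- **Polynomial factors.** Our bounds differ by a factor $d^8$, which we have not optimized. What is the exact order for fixed $n$?
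- **Invertible dynamics.** For $\bar a<\infty$, we proved the factor $\ln(1/\varepsilon)$ only in the upper bound. Does it appear in the lower bound as well?
- **Slowly varying systems.** In fixed dimension, our examples switch abruptly between expansion and contraction. How does the window depend on a bound on $\|A_{t+1}-A_t\|$?

## References

[1] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*, 2021. arXiv:2106.10497. The rate quoted in the abstract follows from Lemma 3.2 and Theorem 3.3 there.

[2] Y. Li, X. Chen, and N. Li. Online optimal control with linear dynamics and predictions: Algorithms and regret analysis. *NeurIPS*, 2019.

[3] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman. The power of predictions in online control. *NeurIPS*, 2020.

[4] R. Zhang, Y. Li, and N. Li. On the regret analysis of online LQR control with predictions. arXiv:2102.01309, 2021.

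[5] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. *NeurIPS*, 2022.

[6] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 2022.

[7] Y. Li, G. Qu, and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.

[8] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.

[9] Performance estimation reveals worst-case limitations of finite-horizon LQR. arXiv:2612.24277, 2026.

[10] R. T. Rockafellar. Saddle points of Hamiltonian systems in convex problems of Lagrange. *Journal of Optimization Theory and Applications*, 1973.

[11] W. Craig and B. Simon. Log Hölder continuity of the integrated density of states for stochastic Jacobi matrices. *Communications in Mathematical Physics*, 1983.

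[12] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.
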